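# A METHOD FOR BILEVEL OPTIMIZATION WITH LOGARITHMIC DEPENDENCE ON THE LOWER-LEVEL TOLERANCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bilevel problems with a convex lower level are commonly solved after relaxing lower-level optimality by a tolerance $\epsilon$. For this problem, Shen et al. proved an $\mathcal O(1/K)$ rate for the squared step length of a convex-concave procedure. When $\epsilon$ is small, however, the steps can be short far from any stationary point. We give a method that keeps their bound and attains the same rate for a Goldstein-type residual defined by the feasible set itself. It reaches residual $\eta$ with $\mathcal O(\eta^{-2})$ upper-level gradients and $\mathcal O(d_x\eta^{-2}\log^2\frac1{\epsilon\eta})$ convex subproblems. The upper level may be nonconvex in both variables, and the lower level may be nonsmooth, constrained and without an error bound. For polyhedral lower levels one may take $\epsilon=0$. A lower bound for randomized methods matches the product $d_x\eta^{-2}$ and shows that a further, nearly logarithmic factor in $1/\epsilon$ is necessary.

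***Index Terms*—** Bilevel optimization, value function, cutting planes, oracle complexity

## 1. INTRODUCTION

This paper studies the problem

$$\min_{x\in C,\ y}\ f(x,y)\quad\text{s.t.}\quad y\in S_\epsilon(x):=\{y\in U(x):g(x,y)\le v(x)+\epsilon\},\tag{1}$$

where $U(x):=\{y\in\mathbb R^{d_y}:u(x,y)\le0\}$ and $v(x):=\min_{y\in U(x)}g(x,y)$. The set $C\subseteq\mathbb R^{d_x}$ is closed and convex, $f$ is smooth, and $g,u$ are jointly convex. For $\epsilon=0$, (1) is the optimistic bilevel problem. A positive $\epsilon$ restores constraint qualifications [2].

The relaxation is faithful only for small $\epsilon$, and its multipliers can then be of order $1/\epsilon$. We ask how much a small tolerance must cost.

### 1.1. Related works

**DC methods.** Difference-of-convex (DC) algorithms for (1) originate in [2, 3]. The closest work is that of Shen, Paternain, Liu, Kompella and Chen [1], whose theorem is recalled in Section 3.1. Recent rates for DC constraints concern KKT conditions whose subgradients are taken at different nearby points [4].

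**Penalty methods.** Lu and Mei [5] obtain weak KKT points in $\widetilde{\mathcal O}(\epsilon^{-4})$ first-order operations when $\eta=\epsilon$. Alcantara, Inoue and Takeda [6] obtain $\widetilde{\mathcal O}(\eta^{-3})$ for a smooth Moreau-envelope formulation, at a fixed tolerance and under a constraint qualification.

**Hyper-objective methods.** Goldstein or Clarke stationarity of $x\mapsto\min_{y\in S_0(x)}f(x,y)$ is studied in [7, 8, 9, 10] when this function is Lipschitz. For example, [8] finds an $(r,\eta)$-Goldstein point with $\widetilde{\mathcal O}(d_xr^{-1}\eta^{-3})$ oracle calls for strongly convex, linearly constrained lower levels. When $f(x,\cdot)$ is nonconvex, even evaluating the hyper-objective is a global optimization problem.

**Nonsmooth optimization.** Averaging nearby gradients is due to Goldstein [11], with complexity bounds in [12]. We take from Davis et al. [13] the idea of turning failed descent directions into cutting planes. Bisection line searches appear in [13, 14] for weakly convex or smooth functions, and in [15] for DC functions.

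### 1.2. Our contribution

**C1) The rate of [1] for a residual that does not degenerate.** Theorem 4.4 retains the bound of [1] and adds a stationarity certificate that is local in both $x$ and $y$. The tolerance enters the cost only through $\log^2(1/\epsilon)$, whereas the method of [1] can need $\Omega(\epsilon^{-1/2})$ steps to reach such a point. We know of no earlier polylogarithmic guarantee of this kind for (1).

**C2) A nearly matching lower bound.** Theorem 5.1 shows that the dimension, the iteration count and a nearly logarithmic factor in $1/\epsilon$ must multiply. Proposition 5.2 shows that, without averaging, deterministic methods pay a power of $1/\epsilon$.

As in [1], convex subproblems are solved exactly. Our counts are therefore not counts of first-order operations as in [5, 6, 8].

## 2. PRELIMINARY

Write $z=(x,y)$, $W:=\{z:u(z)\le0\}$ and $\mathcal S:=\{z:y\in S_\epsilon(x)\}$. Superscripts $x,y$ denote the blocks of a vector, $\mathbb B(x,r)$ is a closed ball, and $N_W$ is the convex normal cone. After restricting $x$ to the affine hull of $C$, we assume that $C$ has interior points and $d_x\ge1$.

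A vector $\nu$ is a (Fréchet) *normal* to $\mathcal S$ at $z$ if $\langle\nu,z'-z\rangle\le o(\|z'-z\|)$ for $z'\in\mathcal S$. Fix $\rho>0$.

**Definition 2.1.** A feasible point $z$ is *$\eta$-stationary* if there are finitely many feasible *witnesses* $z^i\in\mathbb B(z,\eta/\rho)$, normals $\nu_i$ at $z^i$, and convex weights $\alpha_i$ such that $e_i:=\nabla f(z^i)+\nu_i$ satisfy

$$\|e_i^y\|\le\eta\ \text{ for every }i,\qquad \rho\Big\|x-\mathrm{Proj}_C\Big(x-\frac1\rho\sum_i\alpha_ie_i^x\Big)\Big\|\le\eta.\tag{2}$$

The definition depends on the lower level only through the set $\mathcal S$. With the single witness $z$, it is the usual approximate first-order condition. Only the $x$-block is averaged, so every witness must be nearly stationary in $y$. If $\mathcal S$ is the graph of a smooth map $y(x)$, the hypergradient at a witness is $e_i^x+\nabla y^\top e_i^y$. Thus (2) is a version of Goldstein's condition that needs no hyper-objective.

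Let $\mu(P)$ be the largest volume of an ellipsoid inside a convex body $P$.

**Proposition 2.2** (Khachiyan [16]). *If the boundary of a halfspace $H$ passes through the center of the largest ellipsoid inside $P$, then $\mu(P\cap H)\le0.85\,\mu(P)$.*

## 3. CUTTING-PLANE PROCEDURE FOR BILEVEL OPTIMIZATION

We first explain where the convex-concave step stalls, and then add a search that takes over at such points.

### 3.1. Linearizing the value function

Given a feasible $z_k$ and $\xi_k\in\partial v(x_k)$, define

$$F_k(z):=\langle\nabla f(z_k),z-z_k\rangle+\tfrac\rho2\|z-z_k\|^2,$$

$$z_k^+:=\arg\min\{F_k(z):x\in C,\ z\in W,\ g(z)-v(x_k)-\langle\xi_k,x-x_k\rangle\le\epsilon\}.\tag{3}$$

The constraint set in (3) is closed and convex, contains $z_k$, and is feasible for (1). Put $g_k:=\rho(z_k-z_k^+)$. Suppose $f$ is $L$-smooth, $f\ge C_f$ and $\rho\ge L$, and let $\Delta:=f(z_1)-C_f$. Theorem 4.3 of [1] states that the iteration $z_{k+1}=z_k^+$ satisfies $\min_{k\le K}\|g_k\|^2\le2\rho\Delta/K$.

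Now take the unconstrained scalar example $f=\frac12(x-1)^2$, $g=x^2+y^2$, with $\rho=1$ and $z_1=0$. The set in (3) is the disc $(x-x_k)^2+y^2\le\epsilon$, so $\|g_k\|\le\sqrt\epsilon$ from the first step on. All normals to $\mathcal S=\mathbb R\times[-\sqrt\epsilon,\sqrt\epsilon]$ have zero $x$-block, so $\eta$-stationarity forces $|x-1|\le2\eta$. Reaching $\eta=1/4$ takes at least $1/(2\sqrt\epsilon)$ steps.

### 3.2. Algorithm development

To take longer steps, we move $x$ and solve again for $y$. Let $m$ be a differentiable model that is convex in $y$. A *probe* at $x\in C$ solves two convex problems. The first gives $v(x)$ and some $\xi(x)\in\partial v(x)$. The second gives

$$\psi(x):=\min_{y\in S_\epsilon(x)}m(x,y)$$

and a point $z=z(x)$ attaining it. With $a:=\nabla_ym(z)$, it also gives multipliers $\lambda\ge0$ and $p$ such that

$$(p,-a)\in\lambda\partial g(z)+N_W(z),\qquad\lambda\,(g(z)-v(x)-\epsilon)=0.\tag{4}$$

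Like $\xi$, the vector $p$ is the multiplier associated with holding $x$ fixed. Set

$$\nu(x):=(p-\lambda\xi(x),-a),\qquad\zeta(x):=\nabla_xm(z)+\nu^x(x).\tag{5}$$

At iteration $k$ we use

$$m_k(z):=F_k(z)+\tfrac\rho2\|z-z_k\|^2,\qquad\Xi(x):=\Lambda\xi(x).$$

The extra quadratic term localizes $y$: a probe with a small model value either decreases $f$ or lies close to $z_k$. The vector $\Xi$ accounts for the concave kinks that $-v$ creates in $\psi$.

Assume $\Delta>0$. With bounds $\Lambda,\Gamma$ specified in Section 4, let

$$\tau:=\Delta/K,\qquad r:=2\sqrt{\tau/\rho},\qquad q:=\lceil\log_2(4+4r\Gamma/\tau)\rceil,\qquad\ell:=2^{-q}.\tag{6}$$

**Procedure SEARCH($x_0$).** Probe $x_0$ and set $P_0:=(C-x_0)\cap\mathbb B(0,r)$. For $j=0,\dots,5d_xq-1$, as long as $P_j$ has interior points:

1. Find the largest ellipsoid $E_j\subseteq P_j$ and its center $c_j$. Draw $d_j$ uniformly from $c_j+(E_j-c_j)/(50d_x)$.
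2. Probe $x_0+d_j$. Then bisect $[0,1]$ $q$ times, keeping endpoints $t_-<t_+$ with $Q(t_-)\le\tau/2<Q(t_+)$, where
$$Q(t):=\psi(x_0+td_j)+2\tau t-\ell\langle\Xi(x_0+td_j),d_j\rangle.$$
3. Record $x^j:=x_0+t_+d_j$ and $\zeta_j:=\zeta(x^j)$. Set $P_{j+1}:=\{d\in P_j:\langle\zeta_j,d\rangle\le-2\tau\}$.

Finding $E_j$ is a convex problem that does not access $f$, $g$ or $u$. A search uses at most $1+5d_xq(q+1)\le8d_xq^2$ probes.

**Algorithm 1.** Start from a feasible $z_1$. For $k=1,\dots,K$:

1. Solve (3). If $F_k(z_k^+)<-\tau$, set $z_{k+1}:=z_k^+$ and go to the next $k$.
2. Otherwise run SEARCH($x_k$) with model $m_k$. As soon as a probe has $F_k(z(x))<-\tau$, set $z_{k+1}:=z(x)$ and go to the next $k$.
3. If the search ends without such a probe, return $z_k$.

## 4. CONVERGENCE ANALYSIS THROUGH THE LENS OF CUTTING PLANES

The first assumption collects the convexity and smoothness conditions of [1].

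**Assumption 1.** *The set $C$ is closed and convex, and $g,u$ are finite and jointly convex. The function $f$ has an $L$-Lipschitz gradient and satisfies $f\ge C_f$.*

**Assumption 2.** *On an open convex set $O\supseteq C$, the lower level has a solution $y^*(x)$ that is bounded on compact subsets of $O$. Either $\epsilon>0$, or $\epsilon=0$ and*

$$\mathrm{dist}(y,S_0(x))\le\kappa\,(g(x,y)-v(x))\quad\text{for all }x\in C,\ y\in U(x).\tag{7}$$

The first part is slightly stronger than the nonemptiness of $U(x)$ stated in [1]. It ensures that the lower-level solutions and the subgradients of $v$ used there exist. Condition (7) is needed only for $\epsilon=0$, and it holds for polyhedral $g,u$ by Hoffman's bound [17]. When $\epsilon=0$, probes use $\lambda=\kappa\|a\|$.

**Lemma 4.1.** *Let Assumptions 1 and 2 hold, let $x\in C$, and let $y$ minimize $\langle a,\cdot\rangle$ over $S_\epsilon(x)$, where $\|a\|\le G$. Suppose that on $\mathbb B(x,s)\subseteq O$ the function $v$ is $M$-Lipschitz and $\|y^*(\cdot)-y\|\le D$. Put $\kappa:=D/\epsilon$ if $\epsilon>0$, and let $\Lambda:=\kappa G$. Then (4) has a solution. Any solution used by a probe satisfies $\lambda\le\Lambda$, $\|\nu^x\|\le GD/s+2\Lambda M$, and*

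$$\langle\nu,z'-z\rangle\le\lambda\big(v(x')-v(x)-\langle\xi,x'-x\rangle\big)\quad\text{for all }z'\in\mathcal S.\tag{8}$$

*In particular, $\nu$ is a normal to $\mathcal S$ if $v$ is differentiable at $x$.*

*Proof.* We first find a complementary $\lambda$ for which $y$ minimizes $\langle a,\cdot\rangle+\lambda g(x,\cdot)$ over $U(x)$. For $\epsilon>0$ it exists because $y^*(x)$ is a Slater point. For $\epsilon=0$, the choice $\lambda=\kappa\|a\|$ works by (7), since $\langle a,y'-y\rangle\ge-\|a\|\,\mathrm{dist}(y',S_0(x))$.

The function $x'\mapsto\inf_{y'\in U(x')}\{\langle a,y'\rangle+\lambda g(x',y')\}$ is convex, less than $+\infty$ on $O$, and finite at $x$. It therefore has a subgradient $p$ at $x$. This means

$$\langle p,x'-x\rangle-\langle a,y'-y\rangle\le\lambda(g(z')-g(z))\quad\text{for all }z'\in W,\tag{9}$$

which is equivalent to the inclusion in (4).

Taking $z'=(x,y^*(x))$ in (9) gives $\lambda\epsilon\le GD$, so $\lambda\le\Lambda$ in both cases. For $z'\in\mathcal S$, complementarity bounds the right side of (9) by $\lambda(v(x')-v(x))$, which proves (8). Finally, if $\nu^x\ne0$, apply (8) with $x'=x+s\nu^x/\|\nu^x\|$ and $y'=y^*(x')$. This gives $s\|\nu^x\|\le GD+2\Lambda Ms$. □

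We now fix the constants. Let $R_0:=3K\sqrt{\Delta/\rho}$ and $X:=C\cap\mathbb B(x_1,R_0)$. Choose $s>0$ with $X_s:=X+\mathbb B(0,s)\subseteq O$, and let $M$ be a Lipschitz constant of $v$ on $X_s$. Take

$$D\ge2R_0+2\sup_{x\in X_s}\|(x,y^*(x))-z_1\|,\qquad G:=\rho D,\qquad\Gamma:=G+GD/s+2\Lambda M,$$

with $\Lambda$ as in Lemma 4.1. These constants are finite by Assumption 2, and they affect the cost only through $q$.

**Lemma 4.2.** *Let $\rho\ge L$. All probes of Algorithm 1 satisfy $\|\zeta\|,\|\Xi\|\le\Gamma$. Any two probes of one iteration satisfy*

$$\psi(x')\ge\psi(x)+\langle\zeta(x),x'-x\rangle-\langle\Xi(x')-\Xi(x),x'-x\rangle.\tag{10}$$

*Proof.* Since $f(z)-f(z_k)\le F_k(z)$, accepted steps decrease $f$. Hence $\|\nabla f(z_k)\|^2\le2L(f(z_k)-C_f)\le2\rho\Delta$. An accepted step has $F_k<0$, so its length is at most $2\|\nabla f(z_k)\|/\rho\le3\sqrt{\Delta/\rho}$. It follows that all probes lie in $X$, and that $w_k:=z_k-\nabla f(z_k)/(2\rho)$ lies in $\mathbb B(z_1,R_0)$.

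Thus $\|(x',y^*(x'))-w_k\|\le D/2$ for $x'\in X_s$. Up to a constant, $m_k(z)=\rho\|z-w_k\|^2$, so also $\|z(x)-w_k\|\le D/2$. Therefore $\|\nabla m_k(z(x))\|\le G$, and Lemma 4.1 applies and gives the two bounds.

For $z=z(x)$ and $z'=z(x')$, convexity of $m_k$ and (5) give

$$\psi(x')-\psi(x)\ge\langle\zeta(x),x'-x\rangle-\langle\nu(x),z'-z\rangle.$$

The bracket in (8) lies between $0$ and $\langle\xi(x')-\xi(x),x'-x\rangle$. Together with $\lambda\le\Lambda$, this proves (10). □

The next lemma holds for any $r,\tau>0$, with $q,\ell$ as in (6).

**Lemma 4.3.** *Suppose that $\psi(x_0)\le0$, and that the probes of SEARCH($x_0$) satisfy (10), $\|\zeta\|,\|\Xi\|\le\Gamma$ and $\psi\ge-\tau$. Then the search is well defined and $\psi(x^j)\le\tau$ for all $j$. Moreover, some convex combination $\bar\zeta$ of the $\zeta_j$ satisfies*

$$\langle\bar\zeta,d\rangle\ge-3\tau\quad\text{for all }d\in P_0.\tag{11}$$

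*With probability one, the points $x^j$ avoid any fixed null set.*

*Proof.* By (6), $\ell r\Gamma\le\tau/4$. Hence $Q(0)\le\tau/4$ and $Q(1)\ge3\tau/4$, so the bisection can start. It ends with $t_+-t_-=\ell$. Applying (10) with $x=x^j$ and $x'=x^j-\ell d_j$ yields

$$0<Q(t_+)-Q(t_-)\le\ell(\langle\zeta_j,d_j\rangle+2\tau).\tag{12}$$

Since $Q(t_-)\le\tau/2$ and $t_+\ge\ell$, we obtain

$$\psi(x^j)\le Q(t_+)-2\tau t_++\tfrac\tau4\le\tfrac\tau2+\tfrac\tau4+2\tau\ell-2\tau t_++\tfrac\tau4\le\tau.$$

By (12), every $d\in P_{j+1}$ has $\langle\zeta_j,d-d_j\rangle<0$. If $\zeta_j=0$, then $P_{j+1}$ is empty. Otherwise let $b$ minimize $\langle\zeta_j,\cdot\rangle$ on $E_j$. The homothety with center $b$ and ratio $(1+\frac1{50d_x})^{-1}$ maps $P_{j+1}$ into $P_j\cap\{d:\langle\zeta_j,d-c_j\rangle\le0\}$. Proposition 2.2 then gives

$$\mu(P_{j+1})\le0.85e^{1/50}\mu(P_j)<2^{-1/5}\mu(P_j).$$

So the final set $P$ either has empty interior or satisfies $\mu(P)<\ell^{d_x}\mu(P_0)$.

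Suppose some $d^*\in P_0$ had $\langle\zeta_j,d^*\rangle\le-3\tau$ for all $j$. Since $\ell(3\tau+r\Gamma)\le\tau$, the set $(1-\ell)d^*+\ell P_0$ would survive every cut, which is a contradiction. Hence $\min_{d\in P_0}\max_j\langle\zeta_j,d\rangle\ge-3\tau$, and the minimax theorem gives (11).

For the last claim, $d_j$ has a density given the past, and $t_+$ lies in the finite set $\{\ell,2\ell,\dots,1\}$. □

**Theorem 4.4.** *Let Assumptions 1 and 2 hold and let $\rho\ge L$. Algorithm 1 uses at most $K$ gradients of $f$, $K$ subproblems (3), and $8d_xq^2K$ probes, where*

$$q=\Big\lceil\log_2\Big(4+8D\sqrt{\rho K/\Delta}\,\big(1+D/s+2M\kappa\big)\Big)\Big\rceil$$

*and $\kappa=D/\epsilon$ if $\epsilon>0$. It returns a feasible $z_k$ with $f(z_k)\le f(z_1)$ such that*

1. *$\|g_k\|^2\le2\rho\Delta/K$;*
2. *with probability one, $z_k$ is $\eta$-stationary with $\eta^2=64\rho\Delta/K$.*

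*Proof.* Each accepted point is feasible and decreases $f$ by more than $\tau=\Delta/K$. This cannot happen $K$ times, so the algorithm returns at some $k\le K$. At that iteration, strong convexity of $F_k$ gives

$$0=F_k(z_k)\ge F_k(z_k^+)+\tfrac\rho2\|z_k^+-z_k\|^2\ge-\tau+\|g_k\|^2/(2\rho),$$

which is the first claim.

Every probe of the last search satisfies

$$\psi(x)\ge-\tau+\tfrac\rho2\|z(x)-z_k\|^2.\tag{13}$$

Also $\psi(x_k)\le m_k(z_k)=0$, so Lemma 4.3 applies. Take the witnesses $z^j:=z(x^j)$ and the weights of $\bar\zeta$. Combining $\psi(x^j)\le\tau$ with (13) gives $\|z^j-z_k\|\le r$.

The convex function $v$ is differentiable almost everywhere on $O$. By Lemma 4.1, each $\nu(x^j)$ is therefore almost surely a normal. By (5), the corresponding residual satisfies

$$\|e_j-(\zeta_j,0)\|=\|\nabla f(z^j)-\nabla f(z_k)-2\rho(z^j-z_k)\|\le3\rho r.\tag{14}$$

Let $d^+:=\mathrm{Proj}_C(x_k-\bar\zeta/\rho)-x_k$, so that $\langle\bar\zeta,d^+\rangle\le-\rho\|d^+\|^2$. If $\|d^+\|>r$, then $d=rd^+/\|d^+\|$ lies in $P_0$ and has $\langle\bar\zeta,d\rangle<-\rho r^2=-4\tau$, contradicting (11). Hence $\|d^+\|\le r$. By (14) and nonexpansiveness of the projection, (2) holds with $\eta=4\rho r=8\sqrt{\rho\tau}$. □

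For fixed data with $C$ compact, $q=\mathcal O(\log(K/\epsilon))$. The same holds if $O=\mathbb R^{d_x}$ and $v,y^*$ grow polynomially. Accuracy $\eta$ then costs

$$\mathcal O\Big(\frac{d_x\,\rho\Delta}{\eta^2}\log^2\frac1{\epsilon\eta}\Big)$$

convex subproblems. For the unrelaxed problem under (7), $\kappa$ replaces $1/\epsilon$.

**Limit points.** Suppose the outputs converge to $\bar z$ along a sequence $K\to\infty$. Lemma 4.1, with constants taken near $\bar z$, bounds the multipliers and normals of the witnesses. By Carathéodory's theorem, $d_x+1$ witnesses suffice. Passing to the limit in (2) and (4), and using convexity of the subdifferentials and cones, gives

$$0\in\nabla f(\bar z)+\lambda\big(\partial g(\bar z)-\partial v(\bar x)\times\{0\}\big)+N_W(\bar z)+N_C(\bar x)\times\{0\}$$

for a complementary $\lambda\ge0$. So $\bar z$ is a KKT point of (1).

When the hyper-objective can be evaluated, the same search gives a guarantee in the standard Goldstein sense.

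**Corollary 4.5.** *Let Assumptions 1 and 2 hold with $C=\mathbb R^{d_x}$. Suppose $f(x,\cdot)$ is convex and $S_\epsilon$ is locally bounded, and let $\varphi(x):=\min_{y\in S_\epsilon(x)}f(x,y)$. For any $r,\eta>0$, at most $8d_xq^2\lceil3\Delta/(r\eta)\rceil$ probes almost surely find a point $x$ such that a convex combination of gradients of $\varphi$ in $\mathbb B(x,r)$ has norm at most $\eta$. Here $q=\lceil\log_2(4+12\Gamma/\eta)\rceil$, with $\Gamma$ defined in the proof and affine in $\kappa$.*

*Proof.* Put $\tau=r\eta/3$, $K=\lceil\Delta/\tau\rceil$, $X=\mathbb B(x_1,Kr)$ and $s=1$. Let $D$ and $G$ bound the diameter of $\{z\in\mathcal S:x\in X_s\}$ and $\|\nabla f\|$ on that set. Define $M,\Lambda$ as before, and let $\Gamma=G+GD+2\Lambda M+Lr$. Run SEARCH($x_k$) with

$$m=f-\varphi(x_k),\qquad\Xi(x)=\Lambda\xi(x)-\nabla_xf(z(x))+\tfrac L2(x-x_k),$$

and restart it from any probe with $\psi<-\tau$. Smoothness in $x$ and convexity in $y$ give

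$$f(z')\ge f(z)+\langle\nabla_yf(z),y'-y\rangle+\langle\nabla_xf(z'),x'-x\rangle-\tfrac L2\|x'-x\|^2.$$

With (8), this proves (10) on $X$, so $\varphi$ is Lipschitz there. One of the first $K$ searches runs to its end, and (11) gives $\|\bar\zeta\|\le\eta$.

It remains to show that $\zeta=\nabla\varphi$ outside a fixed null set. Drop the constant $-Lx_k/2$ from $\Xi$, which does not affect (10). For each ball $V$ with rational center and radius, let $A_V$ be the set of $x\in X$ at which some valid probe has $\Xi\in V$. Almost every $x$ is a differentiability point of $\varphi$ and a point of outer density one of every $A_V$ containing it. Fix such an $x$, a ball $V\ni\Xi(x)$ and a unit vector $b$. There are points $x'\in A_V$ approaching $x$ with limiting direction $b$, so (10) gives $\langle\nabla\varphi(x)-\zeta(x),b\rangle\ge-\mathrm{diam}\,V$. Shrinking $V$ proves the claim. □

## 5. LOWER BOUNDS

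In this section the algorithm knows $f$, $C$, $u$ and $\epsilon$. A *query* at $x$ reveals $g$ on all of $\mathbb B(x,\sqrt\epsilon)\times\mathbb R^{d_y}$, so it determines a probe at $x$. Our instances have $v(x)=\|x\|^2$. The set in (3) then lies in $\{\|x-x_k\|\le\sqrt\epsilon\}$, so one query also determines $z_k^+$.

**Theorem 5.1.** *Let $n,J,T$ be positive integers, $B:=100nJT$, and $0<\epsilon\le B^{-52T}$. There is a finite family of instances satisfying Assumptions 1 and 2, with*

$$C=\mathbb R^{n+1},\quad d_y=2,\quad u\equiv-1,\quad L=\rho=1,\quad z_1=0,\quad\Delta=3J+2,\quad\|y^*\|=\mathcal O(J),$$

*for which the following holds. For every randomized algorithm making at most $nJT/4$ queries, there is an instance on which it returns a $\frac15$-stationary point with $f(z)\le f(z_1)$ with probability less than $\frac12$.*

The construction hides a path, as in Vavasis [18], behind a maximum over coordinates, as in Nemirovski and Yudin [19]. The path changes direction on $T$ scales for each constant decrease of $f$.

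*Proof.* **Step 1: the path.** Put $A=B^8$, $R=B^{12}$ and $\Theta=B^{12T+2}$, and write $\Theta x=(t,w)\in\mathbb R\times\mathbb R^n$.

On the $t$-axis, place the *rest* $[-1,0]$ and then $J$ *stages*, each followed by a rest of length one. A stage has length $R^T-1$ and a local clock $\hat t\in[1,R^T]$. It consists of $T$ *phases* $[R^{k-1},R^k)$, $k=1,\dots,T$. A phase $\pi$ of level $k$ has scale $s_\pi=B^{-10}R^{1-k}$ and a hidden vector $a_\pi\in\{1,\dots,A\}^n$.

Let $\beta_{\pi,i}(t)$ vanish until the *onset* $\hat t=R^{k-1}+\frac i{n+1}$. It then rises linearly to one in time $\frac1{n+1}$, stays at one until the stage ends, falls linearly to zero across the next rest, and remains zero. Define

$$\gamma_i(t):=\sum_\pi s_\pi a_{\pi,i}\int_0^t\beta_{\pi,i},\qquad\sigma_j:=\sum_{\pi\text{ in stage }j}s_\pi a_\pi.$$

The entries of $\gamma'$ and $\sigma_j$ lie in $[0,2B^{-2}]$, and $\|\gamma''\|_\infty\le1$ almost everywhere. Within stage $j$, only levels with $2R^{k-1}>\hat t$ contribute to $\sigma_j-\gamma'(t)$. Hence $\|\sigma_j-\gamma'(t)\|_\infty\le4B^{-2}/\hat t$ there.

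Define $c$, independently of the hidden vectors, by $c(0)=0$ and

$$c'(t)=\max\{(1-\mathrm{dist}(t,\text{rests}))_+,\ 16B^{-2}/\hat t\},$$

where the second term is present only within stages. Then $c'$ is 1-Lipschitz and equals one on rests. Its integral over a stage is at most $1+192B^{-2}T\ln B\le2$, so $-2\le c\le3J+1$. On stage $j$ and its two adjacent rests,

$$\|\sigma_j-\gamma'(t)\|_\infty\le c'(t)/4,\qquad\Theta c'(t)\ge16.\tag{15}$$

**Step 2: the instance.** Let $H=3J+2$. Let $\chi$ be the identity on $(-\infty,H]$, with slope falling linearly to zero on $[H,H+1]$ and zero afterwards. Set $h:=\chi(\|w-\gamma(t)\|_\infty)$. Writing $y=(y^{(1)},y^{(2)})$, define

$$g(x,y):=\|x\|^2+\epsilon\max\{0,\ 1-c(t)-y^{(1)},\ 1+h-y^{(2)}\}.$$

The function $h$ is the maximum of the functions $\chi(\pm(w_i-\gamma_i(t)))$, whose gradients in $(t,w)$ are 3-Lipschitz. Since $3\epsilon\Theta^2\le2$, $g$ is a maximum of convex functions. We have $v(x)=\|x\|^2$, attained at $y^*=(3,H+2)$, and

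$$S_\epsilon(x)=\{y:\ y^{(1)}\ge-c(t),\ y^{(2)}\ge h\}.$$

Let $f=\vartheta(y^{(1)}+y^{(2)})$. Here $\vartheta$ is the identity on $[-3J-1,\infty)$, is constant below $-3J-3$, and has linearly interpolated slope in between. Then $f$ is 1-smooth, $\Delta=3J+2$, and $f=y^{(1)}+y^{(2)}$ with $\nabla f=(0,1,1)$ on $\mathcal S$.

**Step 3: successful outputs lie at the end of the path.** Let $z$ be $\frac15$-stationary with $f(z)\le0$. Then

$$0\le h\le y^{(2)}\le-y^{(1)}\le c(t)<H,$$

so $\|w-\gamma(t)\|_\infty<H$. We claim that $t$ exceeds the end $t^*$ of the last stage.

Suppose $t\le t^*$. At every witness the constraint on $y^{(1)}$ is active, since otherwise $\|e_i^y\|\ge1$. So the witness times $t_i$ have $c(t_i)$ within $\frac15$ of $-y^{(1)}\in[0,c(t^*)]$. As $c$ increases by one across each rest, all $t_i$ lie in a single stage $j$ and its adjacent rests.

Put $d=(1,\sigma_j)$, so $\|d\|\le2$. By (15), moving $(t,w)$ along $d$ raises $h$ at rate at most $c'/4$. Hence $(d/\Theta,-c',c'/4)$ is tangent to $\mathcal S$ at each witness, and its inner product with $e_i$ is at most $-3c'/4$. Since $\|e_i^y\|\le\frac15$, the $y$-block contributes at least $-c'/4$. Therefore

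$$\langle e_i^x,d\rangle\le-\Theta c'(t_i)/2\le-8\quad\text{for all }i,$$

which contradicts (2).

**Step 4: one phase reveals little.** In the coordinates $(t,w)$, a query is determined by $h$ on a ball of radius $\varrho=\Theta\sqrt\epsilon\le B^{-12T}$. Call a point a *hit* if $\|w-\gamma(t)\|_\infty\le H+2$. Each $|w_i-\gamma_i(t)|$ is 2-Lipschitz, so a query that is not a hit sees the constant $h=H+\frac12$.

Fix the algorithm's random seed, a phase $\pi$, and all hidden vectors except $a_\pi$. Let $n'=\lfloor n/4\rfloor$. In the *modified run*, every query whose $t$ lies after $\pi$ receives the constant answer. This run stops before its $(n'+1)$-th query in $\pi$, or when it would exceed the query budget. Answers to queries before $\pi$ do not depend on $a_\pi$.

We bound the number of modified runs as $a_\pi$ varies. For each query in $\pi$, record

- an index attaining $V:=\|w-\gamma(t)\|_\infty$, together with its entry of $a_\pi$;
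- the entry of $a_\pi$ for the coordinate whose onset is nearest to $t$.

This leaves $nA^2$ possibilities per query and determines $V$. Only the *active* coordinates, those with $|w_i-\gamma_i(t)|\ge V-4\varrho$, affect $h$ on the query ball.

Apart from the nearest one, every onset in $\pi$ is at least $\frac1{2(n+1)}$ away from $t$. If it is later than $t$, that coordinate of $\gamma$ does not depend on $a_\pi$ within the ball. If it is earlier, distinct values of $a_{\pi,i}$ give values of $\gamma_i(t)$ at least $s_\pi/(8(n+1))>4\varrho$ apart. When a coordinate of this second kind is active, $V$ and the sign of $w_i-\gamma_i(t)$ thus determine $a_{\pi,i}$. For each coordinate, also record the first query at which this happens, if any, and the sign.

These records determine all answers in succession. Hence the number of modified runs is at most

$$(nA^2)^{n'}(2n'+1)^n\le B^{6n}.$$

**Step 5: conclusion.** Draw the hidden vectors independently and uniformly. At any $t$ after $\pi$, changing $a_{\pi,i}$ moves $\gamma_i(t)$ by at least $s_\pi R^k/2=B^2/2>2(H+2)$. So a fixed point after $\pi$ is a hit for at most one of the $B^{8n}$ values of $a_\pi$. A run contains at most $2nJT$ points, including its output. The modified run therefore contains a hit after $\pi$ with probability at most $2nJT\,B^{-2n}$.

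If the true run succeeds, Step 3 shows that its output is a hit after every phase. Some phase $\pi$ receives at most $n'$ queries. The modified run for that phase agrees with the true run up to the first hit after $\pi$, and so contains that hit. A union bound over the $JT$ phases bounds the success probability by $2n(JT)^2B^{-2}<\frac12$. Averaging over the seed proves the theorem. □

On these instances $\eta=\frac15$ corresponds to $K=\Theta(J)$ in Theorem 4.4. For $\epsilon\le(100nJ)^{-52}$, taking the largest admissible $T$ places the query complexity between

$$\Omega\Big(\frac{d_xK\log(1/\epsilon)}{\log(d_xK\log(1/\epsilon))}\Big)\qquad\text{and}\qquad\mathcal O\big(d_xK\log^2(1/\epsilon)\big).$$

The last result explains the averaging in Definition 2.1.

**Proposition 5.2.** *For $d_x=2$, $d_y=1$, $L=1$ and $\Delta=8$, a deterministic algorithm that accesses the lower level through probes needs $\Omega(\epsilon^{-1/2})$ of them, in the worst case, to find a feasible $z$ having a normal $\nu$ with $\|\nabla f(z)+\nu\|\le1$.*

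*Proof.* By [20, Theorem 3.2], a deterministic algorithm needs $\Omega(1/\delta)$ value and gradient queries to find a point with $\|\nabla\Phi\|\le\delta$, for 1-smooth $\Phi:\mathbb R^2\to[-1,1]$. Put $\tilde\Phi(x)=\Phi(x/\sqrt\epsilon)$, and take $C=\mathbb R^2$, $u\equiv-1$, $z_1=0$ and

$$g=\|x\|^2+\epsilon|y-\tilde\Phi(x)|,\qquad f=\tfrac12(y+4)^2.$$

The function $g$ is convex because $\epsilon\tilde\Phi$ is 1-smooth, and one query to $(\Phi,\nabla\Phi)$ simulates a probe. Normals to $\mathcal S=\{|y-\tilde\Phi(x)|\le1\}$ have the form $\theta(\nabla\tilde\Phi,-1)$ with $\theta\in\mathbb R$. Since $y+4\ge2$ on $\mathcal S$, a residual of at most one forces $\theta\ge1$ and $\|\nabla\tilde\Phi(x)\|\le1$. That is, $\|\nabla\Phi(x/\sqrt\epsilon)\|\le\sqrt\epsilon$. □

## 6. CONCLUSIONS

The $\mathcal O(1/K)$ rate of the convex-concave procedure can be kept for a residual defined by the feasible set itself, at a cost of $\mathcal O(d_x\log^2(K/\epsilon))$ convex subproblems per iteration. For small $\epsilon$, this is optimal up to logarithmic factors among methods that query the lower level locally in $x$ and return a point no worse than their start. Two questions remain open: i) whether the correct power of $\log(1/\epsilon)$ is one or two; and ii) what the total cost is when the subproblems are solved inexactly or from samples.

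## 7. REFERENCES

[1] H. Shen, S. Paternain, G. Liu, R. Kompella, and T. Chen, "A method for bilevel optimization with convex lower-level problem," in *Proc. ICASSP*, 2024.

[2] J. Ye, X. Yuan, S. Zeng, and J. Zhang, "Difference of convex algorithms for bilevel programs with applications in hyperparameter selection," *Mathematical Programming*, 2023.

[3] L. Gao, J. Ye, H. Yin, S. Zeng, and J. Zhang, "Value function based difference-of-convex algorithm for bilevel hyperparameter selection problems," in *Proc. ICML*, 2022.

[4] Y. Liu, C. Zhang, and B. Yang, "A switching proximal gradient method for constrained difference-of-convex optimization problems," arXiv:2610.37362, 2026.

[5] Z. Lu and S. Mei, "First-order penalty methods for bilevel optimization," arXiv:2301.01716, 2023.

[6] J. H. Alcantara, M. Inoue, and A. Takeda, "Improved KKT complexity for first-order bilevel optimization under weak lower-level convexity," arXiv:2609.39736, 2026.

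[7] L. Chen, J. Xu, and J. Zhang, "Bilevel optimization without lower-level strong convexity from the hyper-objective perspective," arXiv:2301.00712, 2023 version.

[8] G. Kornowski, S. Padmanabhan, K. Wang, Z. Zhang, and S. Sra, "First-order methods for linearly constrained bilevel optimization," arXiv:2406.12771, 2024.

[9] H. Chen, J. Li, and A. M.-C. So, "Set smoothness unlocks Clarke hyper-stationarity in bilevel optimization," arXiv:2506.04587, 2025.

[10] Z. Yang, R. Jiang, and M.-C. Yue, "Clarke stationarity for optimistic and pessimistic bilevel optimization with nonunique lower solutions," arXiv:2612.13051, 2026.

[11] A. Goldstein, "Optimization of Lipschitz continuous functions," *Mathematical Programming*, vol. 13, 1977.

[12] J. Zhang, H. Lin, S. Jegelka, S. Sra, and A. Jadbabaie, "Complexity of finding stationary points of nonconvex nonsmooth functions," in *Proc. ICML*, 2020.

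[13] D. Davis, D. Drusvyatskiy, Y. T. Lee, S. Padmanabhan, and G. Ye, "A gradient sampling method with complexity guarantees for Lipschitz functions in high and low dimensions," in *Proc. NeurIPS*, 2022.

[14] M. Jordan, G. Kornowski, T. Lin, O. Shamir, and M. Zampetakis, "Deterministic nonsmooth nonconvex optimization," in *Proc. COLT*, 2023.

[15] S. Kong and A. Lewis, "The cost of nonconvexity in deterministic nonsmooth optimization," arXiv:2210.00652, 2022.

[16] L. Khachiyan, "An inequality for the volume of inscribed ellipsoids," *Discrete & Computational Geometry*, vol. 5, 1990.

[17] A. Hoffman, "On approximate solutions of systems of linear inequalities," *Journal of Research of the National Bureau of Standards*, vol. 49, 1952.

[18] S. Vavasis, "Black-box complexity of local minimization," *SIAM Journal on Optimization*, vol. 3, 1993.

[19] A. Nemirovski and D. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

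[20] A. Hollender and M. Zampetakis, "The computational complexity of finding stationary points in non-convex optimization," arXiv:2310.09157, 2023.
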